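# AN INVERSE ACKERMANN LOWER BOUND FOR AN EXTERIOR POINT ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exterior point algorithm of Dosios and Paparrizos leaves the choice of its distinguished variables open. We ask how much a good choice can gain on problems in general position with $n$ inequalities in a fixed dimension $d$. For $d=3$ the worst case number of iterations is $\Theta(n^2)$ under the least index rule, $\Theta(n\log n)$ in expectation under random choices, and $\Theta(n\alpha(n))$ under the best possible choices, where $\alpha$ is the inverse Ackermann function. For every odd $d\ge3$ we construct problems on which every run takes $\Omega(n^{\lfloor d/2\rfloor}\alpha(n))$ iterations. This is asymptotically more than the number of vertices of any polyhedron with the same $n$ and $d$.

**Keywords:** Linear programming, exterior point algorithms, worst case complexity, Davenport–Schinzel sequences.

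## 1. INTRODUCTION

A polyhedron defined by $n$ inequalities in a fixed dimension $d$ has $O(n^{\lfloor d/2\rfloor})$ vertices, by the Upper Bound Theorem (McMullen, 1970). This limits every improving path on the feasible region. In dimension three, for instance, primal pivoting rules differ in the worst case only by constant factors (Kaibel et al., 2005). Parametric paths can be exponentially long (Goldfarb, 1983), and in fixed dimension they attain the order $n^{\lfloor d/2\rfloor}$ (Amenta and Ziegler, 1999).

Exterior point algorithms visit infeasible basic solutions in the hope of finding short cuts. They also lose the protection of the Upper Bound Theorem. The least index criss-cross method, which does not improve the objective monotonically, can take $\Omega(n^d)$ pivots (Fukuda and Kaluzny, 2004).

The algorithm of (Dosios and Paparrizos, 1994) is much closer to the simplex method. It extends an earlier algorithm for which an exponential example is known (Paparrizos, 1993), and it is the dual form of the monotonic build-up rule (Anstreicher and Terlaky, 1994). It chooses any negative variable and raises it to zero parametrically. Every other variable that becomes nonnegative on the way joins the current subproblem at once. A problem with a single negative variable gives an ordinary parametric path, and so the lower bound $\Omega(n^{\lfloor d/2\rfloor})$. We know of no stronger one in fixed dimension.

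Our results are collected in Table 1. The main one is the last row. In odd dimension $d\ge 3$, no rule for choosing the distinguished variable brings the algorithm within the Upper Bound Theorem, even if the rule knows the optimal basis. The cause is the immediate admission of newly feasible variables: the obstruction disappears if they are admitted only between subproblems.

**Table 1.** Worst case number of iterations, for fixed $d$ and problems in general position.

| Choice | $d=3$ | $d=2p+1\ge5$ | $d=2p$ |
|---|---|---|---|
| least index | $\Theta(n^2)$ | $\Theta(n^{p+1})$ | $\Theta(n^p)$ |
| random (expected) | $\Theta(n\log n)$ | $\Omega(n^p\log n)$, $O(n^p\log^p n)$ | $\Theta(n^p)$ |
| best possible | $\Theta(n\alpha(n))$ | $\Omega(n^p\alpha(n))$, $O(n^p\log^{p-1}n)$ | $\Theta(n^p)$ |

The function $\alpha$ enters through the sequences of Hart and Sharir (1986). Wiernik and Sharir (1988) realized them as lower envelopes of segments, and Shor simplified the construction, see (Matoušek, 2002). The algorithm imposes a further condition: the leftward extension of each segment must pass below all earlier segments. Conditions of this kind can be fatal. Nivasch (2015) proved that some Hart–Sharir sequences cannot be realized by chords of a parabola. We keep the known recursion and give a realization that meets our condition. The examples use coefficients of very different magnitudes, and we make no claim about their encoding length.

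Section 2 states the algorithm geometrically. Section 3 derives the lower bounds, using a three-dimensional example that is built in Section 4. The upper bounds are proved in Section 5.

## 2. THE ALGORITHM

A standard form problem with $n$ variables and $n-d$ independent equations can be written as

$$\min\ c\cdot x,\qquad s_i(x)=a_i\cdot x-b_i\ge0\quad(i=1,\dots,n),\qquad x\in\mathbb R^d,$$

where the $s_i$ are the original variables. *General position* means that any $d$ of the vectors $c,a_1,\dots,a_n$ are independent and that at most $d$ constraints are tight at any point.

A basic solution, feasible or not, is identified with its set $B$ of $d$ tight constraints. It is dual feasible if $c$ is a positive combination of the $a_j$, $j\in B$. Every problem comes with such a starting point.

**Step 0.** Let $B$ be the given dual feasible basic solution.

**Step 1.** If no constraint is violated, stop. Otherwise choose a violated constraint $k$, the *distinguished* one.

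**Step 2.** Write $c=\sum_{j\in B}c_ja_j$ and $a_k=\sum_{j\in B}\mu_ja_j$. If no $\mu_j$ is positive, stop: the problem is infeasible. Otherwise let $l$ minimize $c_j/\mu_j$ over the $j$ with $\mu_j>0$.

**Step 3.** Keep $T=B\setminus\{l\}$ tight and increase $s_l$ until $k$, or a constraint that was satisfied at $B$, becomes tight. Call that constraint $i$.

**Step 4.** Put $B=T\cup\{i\}$. Go to Step 1 if $i=k$, and to Step 2 otherwise.

The iterations between two visits to Step 1 form a *subproblem*. A *run* is an execution with any admissible choices in Step 1. The *random rule* chooses uniformly among the violated constraints. Each iteration traverses an edge of a polygonal path, and we associate with it the set $D=T\cup\{k\}$. The value $t=c\cdot x$ is called the *height* of $x$.

A simple example is the *staircase*: minimize $x\in\mathbb R$ subject to $x\ge i$ for $i=0,\dots,M$, starting at $0$. Each subproblem is a single iteration, which has $D=\{k\}$ and moves to $x=k$.

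**LEMMA 1.** Assume general position.

(a) A constraint satisfied at some point of the path is satisfied at all later points.

(b) In each iteration $c=\sum_{i\in D}\pi_ia_i$ with all $\pi_i>0$. The multiplier $\lambda=\pi_k$ increases strictly within a subproblem.

(c) The height increases strictly. The point $x(t)$ of the path is the unique maximizer of $s_k$ among the points of height $t$ that satisfy all constraints satisfied by $x(t)$.

(d) Conversely, consider a sequence of adjacent basic solutions that starts at a dual feasible one and has properties (a) and (b). Suppose that $k$ is tight at the last point and violated at the others, and that every other constraint that becomes tight was satisfied at the preceding point. Then this sequence is the subproblem of $k$.

**PROOF.** Part (a) follows from Step 3.

For (b), let $\lambda_0$ be the previous multiplier, or $0$ at the start of a subproblem. At the start, all coefficients $c_j-\lambda_0\mu_j$ are positive. Later they are positive except for a zero at the constraint $i$ that has just become tight. There $\mu_i<0$, because $s_k$ rose while $s_i$ fell. So the $\lambda$ with all $c_j-\lambda\mu_j\ge0$ form an interval that contains $\lambda_0$, and its right end, the minimum ratio of Step 2, exceeds $\lambda_0$. By general position only the coefficient of $a_l$ vanishes there. At the end of a subproblem $B=D$, so $B$ is again dual feasible.

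Along the edge, $s_k$ and the height grow at the rates $\mu_l$ and $\lambda\mu_l$. For any $x'$ of height $t$ we have $\lambda\,(s_k(x(t))-s_k(x'))=\sum_{i\in T}\pi_is_i(x')$. This proves (c).

In (d), the multiplier of the outgoing edge lies in the above interval, exceeds $\lambda_0$, and makes a coefficient vanish. That coefficient is not identically zero, so the multiplier is the right end of the interval. Hence Step 2 releases the same constraint, and the other assumptions show that Step 3 stops at the next point of the sequence. ∎

Finally, let $A_1(m)=2^m$, and for $r\ge2$ let $A_r(1)=2$ and $A_r(m)=A_{r-1}(A_r(m-1))$. We put $\alpha(n)=\min\{r:A_r(r)\ge n\}$. We shall use the elementary inequalities $A_{r+1}(m)\ge A_r(m)\ge2^m$ and $A_r(m+1)\ge2A_r(m)$. All implied constants depend only on $d$.

## 3. LOWER BOUNDS

**THEOREM 2.** Fix $p\ge1$. For all large $n$, each of the following holds for some feasible problem in general position with at most $n$ constraints.

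(a) $d=2p+1$, and every run takes $\Omega(n^p\alpha(n))$ iterations.

(b) $d=2p+1$, the least index rule takes $\Omega(n^{p+1})$ iterations, and the random rule takes $\Omega(n^p\log n)$ in expectation.

(c) $d=2p$, and every run takes $\Omega(n^p)$ iterations.

Part (c) is the bound of Amenta and Ziegler (1999), included for completeness. Scaling the $s_i$ by rapidly decreasing positive factors changes no run and makes the most negative variable the one of least index. So the first bound in (b) also holds for the most negative rule.

A *coloring* of a problem gives each constraint a color $\pm1$ and arranges the constraints in an order of priority. The color $\chi(D)$ of an iteration is that of the first member of $D$ in this order. A *switch* is a pair of consecutive iterations of different colors.

**LEMMA 3.** Let a feasible colored problem in general position be given, and let $M\ge2$. There is another such problem, with two more dimensions and $M+2$ more constraints, that admits exactly the same sequences of choices in Step 1. A run with $N$ switches corresponds to a run with at least $(M-1)N$ switches.

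**LEMMA 4.** For all large $n$ there is a feasible colored problem in general position, with $d=3$ and at most $n$ constraints, on which every run has $\Omega(n\alpha(n))$ switches.

We first deduce the theorem. Let $\psi$ be a concave piecewise linear function on $[-1,1]$ with $M$ pieces and slopes in $(-\frac12,\frac12)$, and let

$$Q=\{y\in\mathbb R^2:\ |y_1|\le1,\ y_2\le\psi(y_1)\}.$$

The upper boundary of $Q$ is a chain of $M$ edges from a vertex $q^-$ to a vertex $q^+$. The vector $(\pm1,1)$ is interior to the outer normal cone at $q^\pm$.

**PROOF OF THEOREM 2.** Take $M=\lfloor n/(2d)\rfloor$. For (a), use Lemma 4 with $\lfloor n/2\rfloor$ constraints and apply Lemma 3 $p-1$ times.

For (b), color the constraints of the staircase alternately. The least index rule makes $M-1$ switches. The random rule makes $1+\frac12+\dots+\frac1M$ choices in expectation, and each changes the parity of $x$ with conditional probability at least $\frac12$. So it makes $\Omega(\log M)$ switches in expectation. Apply Lemma 3 $p$ times.

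For (c), minimize $y_1-y_2$ over $Q$, starting at $q^-$, with one more constraint that keeps $y_1+y_2$ very close to its value at $q^+$. Perturb the data into general position. The only run follows the chain. Give the chain constraints top priority and alternating colors, and apply Lemma 3 $p-1$ times. ∎

The next construction is in the spirit of the deformed products of Amenta and Ziegler. Here it is driven by the multipliers, and it preserves all runs at once.

**PROOF OF LEMMA 3.** If constraint $i$ has color $\chi_i$ and is $j$-th in priority, put $\theta_i=\rho^j(\chi_i,1)$. For a dual feasible $d$-set $D$ with multipliers $\pi^D$, put $\theta^D=\sum_i\pi_i^D\theta_i$. Fix $\rho>0$ so small that every $\theta^D$ has a direction close to $(\chi(D),1)$. Then $\theta^D$ lies in the upper half-plane and is interior to the normal cone at $q^{\chi(D)}$. The new problem is

$$\min\ c\cdot x,\qquad s_i(x)+\varepsilon\,\theta_i\cdot y\ge0\quad(i=1,\dots,n),\qquad y\in Q.$$

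An old basic solution $B$ and a vertex $q$ of $Q$ determine a new basic solution $(B,q)$. For small $\varepsilon>0$ each old constraint has the same sign there as at $B$. If the old problem starts at $B_0$, we start at $(B_0,q^{\chi(B_0)})$.

Consider an old iteration from $B$ to $B'$ with set $D'$. Let $D$ be the set of the preceding iteration, or $B_0$ if there is none. At the start of a subproblem $D=B$. In all cases $D\cup D'=B\cup\{k\}$ and $\pi_k^{D}<\pi_k^{D'}$, where missing multipliers are zero. Replace the iteration by the following moves.

1. If $\chi(D)\ne\chi(D')$, keep $B$ tight and move $y$ along the chain from $q^{\chi(D)}$ to $q^{\chi(D')}$.
2. Move from $(B,q^{\chi(D')})$ to $(B',q^{\chi(D')})$.

We check property (b) of Lemma 1. In the second move, give the old constraints the multipliers $\pi^{D'}$. The resulting vector $\varepsilon\theta^{D'}$ is cancelled by positive multipliers on the two tight constraints of $Q$.

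For the first move, consider $(1-\gamma)\pi^D+\gamma\pi^{D'}$ with $0<\gamma<1$, which is positive on $B\cup\{k\}$. As $\gamma$ grows, $(1-\gamma)\theta^D+\gamma\theta^{D'}$ crosses the outer normal rays of the $M$ edges transversally and in order. The crossings give positive multipliers for the $M$ iterations, and $\pi_k$ increases strictly throughout.

The $d+2$ constraint vectors used in each iteration are independent. This is clear in the second move. In the first it follows from transversality, since $\pi^{D'}-\pi^D$ spans the dependences among the $a_i$, $i\in B\cup\{k\}$.

The sign conditions of Lemma 1(d) are inherited from the old run. All our conditions are strict inequalities on solutions of nonsingular systems, and there are finitely many runs. They therefore survive a small perturbation into general position. By Lemma 1(d) the moves are those of the algorithm, and each subproblem ends with the same violated constraints as before.

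Give the chain constraints top priority and alternating colors. Each old switch produces a traversal of the chain, which contains $M-1$ switches. ∎

## 4. THE THREE-DIMENSIONAL EXAMPLE

The example rests on the following family of segments. Property (i) is the condition mentioned in the introduction.

**LEMMA 5.** For every $r\ge1$ there are an integer $N$ with $2\le N\le A_r(5)$, increasing affine functions $L_1,\dots,L_N$ that map $[0,1]$ into $(0,1)$, and intervals $(\beta_j,\gamma_j)$ with $2N$ distinct endpoints in $(0,1)$, such that $\beta_1<\dots<\beta_N$ and the following hold.

(i) $L_j<L_i$ on $[0,\beta_j]$ whenever $i<j$.

(ii) There is a finite increasing sequence of *sample points*, none of them an endpoint. At each sample point $\tau$ a unique index, the *winner*, minimizes $L_j(\tau)$ subject to $\beta_j<\tau<\gamma_j$. The winner changes at least $rN/2$ times.

The proof is postponed to the end of the section. To obtain Lemma 4 we stack many copies of the segments on two opposite walls of a narrow tower. A run can avoid the copies only by crossing the tower repeatedly, and each crossing is expensive.

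**PROOF OF LEMMA 4.** Put $r=\alpha(n)-2$, which is at least $5$ for large $n$, and apply Lemma 5. Since $2^{A_r(r)}\le A_{r+1}(r+1)<n$, both $N$ and $r$ are at most $\log_2n$. Color the indices $1,\dots,N$ so that the color of the winner changes at least $rN/4$ times. A random coloring achieves this on average.

*One copy.* Let $z_1<\dots<z_{2N}$ be the endpoints. For a large $K$ put

$$Z(\tau)=\sum_iK^{2i}\max(0,\tau-z_i),\qquad f_j(\tau,\zeta)=L_j(\tau)+K^{1-2i}\zeta\quad\text{where }z_i=\gamma_j,$$

and $F_j(\tau)=f_j(\tau,Z(\tau))$. As $K\to\infty$, $F_j$ tends to $L_j$ uniformly on $(-\infty,\gamma_j]$, and to $+\infty$ at each $\tau>\gamma_j$. Fix $K$ so that the linear parts of the $f_j$ are pairwise independent and:

(F1) $F_j$ is increasing, $F_j(0)>0$, $F_j(\beta_j)<1$ and $F_j(1)>1$.

(F2) $F_j<F_i$ on $[0,\beta_j]$ for $i<j$.

(F3) At a sample point $\tau$, the winner is the unique minimizer of $F_j(\tau)$ subject to $\beta_j<\tau$, and the minimum is less than $1$.

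Let $Z_j$ be an affine minorant of $Z$ that touches it only at $\beta_j$. Put

$$g_j(\tau,\zeta)=F_j(\beta_j)-\delta+\Lambda\,(\zeta-Z_j(\tau)),\qquad G_j(\tau)=g_j(\tau,Z(\tau)).$$

Choose $\delta>0$ smaller than every $F_j(\beta_j)$, and so small that the intervals $[\beta_j-\delta,\beta_j+\delta]$ are disjoint, lie in $(0,1)$ and avoid the sample points. By (F2) we may also require $F_j(\beta_i+\delta)<F_i(\beta_i)-\delta$ for $i<j$. For large $\Lambda$ we then have:

(G1) $G_j>0$ everywhere, $G_j(\beta_j)<F_j(\beta_j)$, and $G_j(\tau)>1$ for $|\tau-\beta_j|\ge\delta$.

(G2) If $\tau\le\beta_j-\delta$, then $F_j(\tau)<G_i(\tau)$ for all $i$.

Indeed, in (G2) either $G_i(\tau)>1$, or $|\tau-\beta_i|<\delta$ and $i<j$, in which case the last requirement on $\delta$ applies.

*The tower.* Let $M=\lfloor n/8\rfloor$ and $J=\lfloor n/(12N)\rfloor$. The coordinates are $(t,u,w)$, and the objective is $t$. Let $\varphi$ be a concave piecewise linear function with $M$ pieces, positive on $[-1,1]$ and equal to $1$ on its last piece, whose breakpoints cut $[-\frac12,\frac12]$ into $M$ equal parts.

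We shall choose heights $0=h_0<\dots<h_J$ and positive numbers $\eta_l,\xi_l$. *Layer* $l$ is the range $h_{l-1}\le t\le h_l$, for $1\le l\le J$. Put

$$e_l=(-1)^l,\qquad \tau_l=1+\frac{t-h_l}{\xi_l},\qquad U(t)=1-\sum_{l=1}^J\eta_lZ(\tau_l),\qquad \zeta_l=\frac{U_l(t)-e_lu}{\eta_l}.$$

Here $U_l$ is the affine function that equals $1-\sum_{i<l}\eta_iZ(\tau_i)$ for $t\ge h_{l-1}$. The constraints are $t\ge-1$ and:

- the *sides* $-\varphi(-u)\le w\le\varphi(u)$;
- the *walls* $|u|\le U(t)$;
- the *floors* of layer $l$, $\ e_lw\le f_j(\tau_l,\zeta_l)$ for $j=1,\dots,N$;
- the *guards* of layer $l$, $\ e_lw\le g_j(\tau_l,\zeta_l)$ for $j=1,\dots,N$.

Since $\varphi$ and $U$ are concave, these amount to at most $2M+6NJ+3\le n$ linear inequalities.

The *slope* of a floor or guard of layer $l$ is the coefficient of $\zeta$ in $f_j$ or $g_j$, divided by $\eta_l$. Choose $\eta_1,\eta_2,\dots$ in turn so small that:

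(P1) $Z(2)\sum_l\eta_l\le\frac14$.

(P2) The slope of each floor exceeds all $|\varphi'|$ and all slopes in lower layers.

(P3) If $\zeta\ge Z(\tau)+1/(4\eta_l)$, then all $g_j(\tau,\zeta)>1$, and no two $f_j(\tau,\zeta)$ have a common value in $[-1,1]$.

The last condition can be met because two independent equations confine $(\tau,\zeta)$ to a bounded set.

Next put $\xi_0=1$. For $l=1,2,\dots$ put $h_l=h_{l-1}+\xi_{l-1}/2$, and choose $\xi_l\le\xi_{l-1}/4$ so small that the floors of layer $l$ are violated throughout $[-1,h_{l-1}]\times[-1,1]^2$. This is possible because on that box $\zeta_l$ is bounded and $\tau_l\to-\infty$ as $\xi_l\to0$. Then $\tau_l<0$ for $t\le h_{l-1}$ and $\tau_l<2$ for $t\le h_J$. By (P1), $U\ge\frac34$ for $t\le h_J$.

The *body* is the polytope defined by the sides, the walls and $t\ge-1$. On the body $|w|\le1$ and

$$\zeta_l-Z(\tau_l)\ \ge\ \frac{U(t)-e_lu}{\eta_l}\ \ge\ 0,$$

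and the first inequality is an equality in layer $l$. With (F1), (G1) and (P3) this gives the following facts on the body.

(B1) The floors of layer $l$ are violated for $t\le h_{l-1}$ and strictly satisfied for $t\ge h_l$. Its guards are strictly satisfied in both ranges.

(B2) If $0\le t\le h_J$ and $u$ is the midpoint of one of the $M$ parts of $[-\frac12,\frac12]$, then the only constraints that can be tight are one floor and one side belonging to that part.

(B3) For $-1<t\le h_J$, the point $(t,0,0)$ strictly satisfies all constraints, except possibly the floors of layers with $\tau_l<0$.

Now perturb the constraints slightly into general position. By compactness, (B1) and (B2) persist. Start at the minimizer of $t$ subject to all constraints other than the floors. This point is dual feasible and has negative height. The problem is feasible by (B3), and its optimal value exceeds $h_{J-1}$. So every run stays in the body and passes the heights $h_0,\dots,h_{J-1}$.

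Give top priority to the sides, colored alternately according to their part of $[-\frac12,\frac12]$. Next come the floors, lower layers first, with the colors of their indices. The other constraints come last.

By Lemma 1(c), the path consists of maximizers over horizontal sections. We compute these for the unperturbed data. In each case below the section is bounded, has a strictly feasible point by (B3), and has a unique maximizer, while $t$ ranges over a compact interval. The perturbed maximizer is therefore uniformly close. There are finitely many cases, so the strict inequalities that we find persist for one sufficiently small perturbation.

*Entering a layer.* Fix a run. At height $h_{l-1}$ the satisfied floors are those of the layers below $l$, and the distinguished constraint $k$ is a floor of some layer $l'\ge l$. Let $\kappa$ be its slope and let $e=-e_{l'}$. On a horizontal plane,

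$$s_k=e(\kappa u+w)+\text{const}.$$

By (B1) and (P2) the maximizer is $(u,w)=e\,(U,1)$. So $eu>\frac12$ on the path. Call layer $l$ *good* if $e=e_l$.

*A good layer has at least $rN/4$ switches.* Here $l'>l$, so $k$ remains distinguished throughout the layer. Changing the signs of $u$ and $w$ if necessary, assume $e_l=1$, and write $\tau=\tau_l$.

Suppose that the satisfied floors of this layer are $1,\dots,j$ and that $\beta_j-\delta\le\tau\le\beta_{j+1}$. For $j=0$ this range begins at the bottom of the layer, and for $j=N$ it ends at the top. Then the maximizer is

$$u=U(t),\qquad w=\min\{1,G_1(\tau),\dots,G_N(\tau),F_1(\tau),\dots,F_j(\tau)\}.\tag{1}$$

Indeed, this point has $w>0$ and lies in the section. A wall with outer normal $(1,0)$ is tight there. So is a constraint with outer normal $(\kappa',1)$, where $0\le\kappa'<\kappa$ by (P2). The vector $(\kappa,1)$ is a positive combination of these two normals.

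At the point (1), floor $i$ has slack $F_i(\tau)-w$. By (F1), (F2) and (G2), this is negative if $i>j$ and $\tau\le\beta_i-\delta$. By (G1), it is positive if $i=j+1$ and $\tau=\beta_{j+1}$. Hence the next floor to become satisfied is $j+1$, and this happens at some $\tau\in(\beta_{j+1}-\delta,\beta_{j+1}]$.

By induction on $j$, the floors of the layer that are satisfied at a sample point $\tau$ are exactly those with $\beta_j<\tau$. By (F3) and (G1), the tight constraints there are one wall and the winner. Since $k$ lies in a higher layer, the iteration has the color of the winner. This proves the claim.

*Two consecutive layers that are not good have at least $M-1$ switches.* If these are layers $l$ and $l+1$, then $e_lu<-\frac12$ at height $h_{l-1}$ and $e_lu>\frac12$ at height $h_l$. In between, $u$ passes the $M$ midpoints in order. At least two constraints are tight at every point of the path. By (B2), exactly one side is tight at each of these passages, and the colors alternate.

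Every run therefore has at least $\lfloor J/2\rfloor\min(rN/4,\,M-1)=\Omega(nr)$ switches. ∎

It remains to construct the segments. The double recursion below is that of Hart, Sharir and Wiernik. Property (i) comes from encoding the slopes by digit strings on a logarithmic time scale.

**PROOF OF LEMMA 5.** A *schedule* is a finite set of symbols. Each symbol $j$ has an integer birth time $\sigma_j$, a later integer death time $\omega_j$, and a *code*. The birth times are distinct. A code is a sequence of digits $0,1$ in positions $1,2,\dots$, with finitely many ones. The symbol is alive at the integer times $z$ with $\sigma_j\le z<\omega_j$, and its age is $z-\sigma_j$. Living symbols are compared as follows.

(W) The younger of two symbols beats the older one, with one exception. If their codes first differ in position $v$, the younger has digit $1$ there, and its age is at least $v$, then the older beats the younger.

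*From schedules to segments.* For a large $R$ put

$$\beta_j=R^{\sigma_j},\qquad\gamma_j=R^{\omega_j},\qquad L_j(\tau)=\Big(1+\sum_v\operatorname{code}_j(v)R^{-v}\Big)\tau-\beta_j.$$

Let $i$ be older than $j$. On $[0,\beta_j]$ we have $L_j-L_i\le(2/R-1+1/R)\beta_j<0$, which is (i). At $\tau=R^{z+1/2}$, as $R\to\infty$,

$$L_j-L_i=\pm(1+o(1))R^{z+1/2-v}-(1+o(1))R^{\sigma_j}.$$

The sign is $+$ if $j$ has digit $1$ at the first difference $v$, and the first term is absent if the codes agree. So for large $R$, the lower line is the one that beats the other under (W). In particular, whenever some symbol is alive, there is a *winner* that beats all others.

Take as sample points the numbers $R^{z+1/2}$ for these times $z$. Rescale $\tau$, apply an increasing affine map to the values, and move the $\gamma_j$ slightly to make the endpoints distinct. This gives the normalization in the lemma. It thus suffices to find a schedule whose winner changes often.

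*Templates.* A *template* of size $m$ is a chain of nonempty finite integer intervals $I_0\supset I_1\supset\dots\supset I_m$, each extending beyond the next at both ends. Put $I_{m+1}=\varnothing$.

A *fan* consists of symbols $j_1,\dots,j_m$ and a shift $h$, such that $j_i$ is born at the first time of $h+I_i$ and wins throughout $h+(I_i\setminus I_{i+1})$. Its *window* is $h+I_0$, and its *margin* is $h+(I_0\setminus I_1)$.

A schedule *fits* the template if its symbols are partitioned into fans with disjoint windows, and all codes vanish in the positions below $|I_m|$. List the winners at the times outside all margins. The *score* is the number of blocks of this list, a block being a maximal string of equal consecutive entries.

Define

$$\Phi(1,m)=1,\qquad\Phi(r,1)=2\Phi(r-1,2),\qquad\Phi(r,m)=f\,\Phi(r-1,f)\ \text{ with } f=\Phi(r,m-1).$$

Note that $\Phi(r,m)\ge2$ for $r\ge2$. We claim that every template of size $m$ is fitted by a schedule with $\Phi(r,m)$ fans and score at least

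$$\Phi(r,m)\,\big(mr/2+m-1\big).\tag{2}$$

The proof is by induction on $r$, and for fixed $r$ on $m$.

*Case 1: $r=1$.* Use one fan. Give $j_i$ a single digit $1$, in position $|I_i|$, and let all symbols die just after $I_1$. Then $j_i$ beats the older symbols exactly during $I_i$. The score is $2m-1$.

*Case 2: $r\ge2$, $m=1$.* Take a schedule for $(r-1,2)$ and any template. Multiply all birth times, death times and digit positions by $\ell=|I_0|$. By (W), the old winner at time $z$ now wins at the times $\ell z,\dots,\ell z+\ell-1$. Every symbol wins at its birth, so each symbol now forms a fan of size one. The windows are disjoint, no multiple of $\ell$ lies in a margin, and the codes vanish below position $\ell$. The score is at least $\Phi(r-1,2)\,r=\Phi(r,1)\,r/2$.

*Case 3: $r,m\ge2$.* Take a *local* schedule for $(r,m-1)$ that fits $I_0,\dots,I_{m-1}$. Let $h_1<\dots<h_f$ be its shifts, and let $H$ be an interval containing all its windows and lifetimes.

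Choose a template $I_0^*,\dots,I_f^*$ in which $I_0^*$ contains $H$ and, for $i\ge1$, $I_i^*$ begins where $h_i+I_m$ begins and ends after $H$. Take a *global* schedule for $(r-1,f)$ that fits it. Into each global window put a correspondingly shifted copy of the local schedule.

Let $v=|I_m|$. All codes vanish in positions $1,\dots,v$. Change digit $v$ of every global symbol to $1$. This alters no comparison between two global symbols. By (W), a global symbol beats a local one exactly when it is the younger and its age is less than $v$.

Consider one global window, with its shift taken to be $0$. During $h_i+I_m$ the $i$-th member of the global fan wins. At all other times of $H$, every living global symbol has age at least $v$, so the local winner, if there is one, still wins. Outside the copies of $H$ nothing changes. We may therefore append the $i$-th global member to the $i$-th local fan. The result fits $I_0,\dots,I_m$ and has $\Phi(r,m)$ fans.

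In each copy all local blocks survive, and the $f$ interruptions create $f$ more. Every global block also survives. Indeed, it contains a global birth time or a time outside the copies of $H$, and such a time keeps its winner and lies in no new margin. So the score is at least

$$\Phi(r-1,f)\Big[f\Big(\frac{(m-1)r}2+m-2\Big)+f+\frac{f(r-1)}2+f-1\Big].$$

Since $f-1\ge f/2$, this is at least (2).

*Size.* We show that $(m+1)\Phi(r,m)+3\le A_r(m+3)$. This is clear for $r=1$. For $r\ge 2$ and $m=1$,

$$4\Phi(r-1,2)+3\le2A_{r-1}(5)\le A_{r-1}(A_r(3))=A_r(4).$$

For $r,m\ge2$ we have $f\ge2$, and by induction

$$A_r(m+3)\ge A_{r-1}(mf+3)\ge2^{(m-1)f}A_{r-1}(f+3)\ge(m+1)\big(f\,\Phi(r-1,f)+3\big).$$

Finally take $m=2$. There are $N=2\Phi(r,2)\le A_r(5)$ symbols. By (2) the score is at least $N(r+1)/2$, so the winner changes at least $rN/2$ times. ∎

## 5. UPPER BOUNDS

**THEOREM 6.** Fix $d$ and consider a problem in general position with $n$ constraints, feasible or not.

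(a) Every run takes $O(n^{\lceil d/2\rceil})$ iterations.

(b) If $d=3$, some run takes $O(n\alpha(n))$ iterations, and the random rule takes $O(n\log n)$ in expectation.

(c) If $d=2p+1\ge5$, some run takes $O(n^p\log^{p-1}n)$ iterations, and the random rule takes $O(n^p\log^pn)$ in expectation.

Parts (b) and (c) depend on a bound for one subproblem, which we prove after the theorem.

**LEMMA 7.** A subproblem during which $n'$ constraints become satisfied takes $O(n+n'\alpha(n))$ iterations if $d=3$, and $O(n^p\log^{p-1}n)$ iterations if $d=2p+1\ge5$.

**PROOF OF THEOREM 6.** Part (a) is the usual count for incremental convex hulls (Edelsbrunner, 1987). Number the constraints in the order in which they become satisfied. A visited basic solution whose last member is $j$ is a vertex of $\{x:s_j(x)=0,\ s_i(x)\ge0\text{ for }i<j\}$. Each of these $n$ polyhedra has $O(n^{\lfloor(d-1)/2\rfloor})$ vertices, and no point is visited twice.

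The numbers $n'$ of a run add up to at most $n$. By Lemma 7 it remains to count subproblems, which we do along the lines of (Clarkson, 1995).

Suppose that the problem has an optimal basic solution $B^*$. A dual feasible basic solution has at most the optimal height, so it either equals $B^*$ or violates a member of $B^*$. Always choosing such a member gives at most $d$ subproblems. If the problem is infeasible, Helly's theorem provides an infeasible set of at most $d+1$ constraints, and we choose from that set.

For the random rule, let $V$ be the set of violated constraints at some visit to Step 1. We may simulate the following choices by drawing independently and uniformly from $V$ and ignoring draws that are already satisfied. After $q$ draws, at most $q$ subproblems have been run, and either the algorithm has stopped or all drawn constraints hold. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there is a $q$ depending only on $d$ such that, with probability at least $\frac12$, every point satisfying the drawn constraints violates at most half of $V$. So the expected number of subproblems is $O(\log n)$. ∎

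Suppose that Step 3 respected only $k$ and the constraints satisfied at the start of the subproblem. Each subproblem would then walk on a fixed polyhedron, and the same choice of at most $d+1$ subproblems would give $O(n^{\lfloor d/2\rfloor})$ iterations. The factor $\alpha(n)$ in Theorem 2 is thus due to the immediate admission of newly satisfied constraints.

**PROOF OF LEMMA 7.** Project by $x\mapsto(t,s)=(c\cdot x,s_k(x))$. By Lemma 1, the path projects onto the graph $\Gamma$ of a concave function of $t$, whose slopes $1/\lambda$ decrease strictly from edge to edge. In particular, different iterations have different sets $T$.

*Case 1: $d=3$.* Complete $(t,s)$ to coordinates $(t,s,w)$. By general position, each constraint $i\ne k$ is an upper or a lower bound on $w$ by an affine function $f_i(t,s)$. By Lemma 1(b), each $T$ consists of one upper and one lower bound. It suffices to bound the number of blocks in the sequence of upper bounds, the other sequence being symmetric.

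Along $\Gamma$, a difference $f_i-f_j$ is a convex or a concave function of $t$, so it cannot take four strictly alternating signs. Evaluate it at points of the edges where only $T$ is tight. It follows that no subsequence $i,j,i,j$ begins at an edge where both constraints are already satisfied.

Hence the whole sequence has no alternation of length five, and its restriction to the initially satisfied constraints has none of length four. A sequence on $q$ symbols has at most $2q-1$ blocks if it has no alternation of length four, and $O(q\alpha(q))$ blocks if it has none of length five (Hart and Sharir, 1986). So the restrictions to the initially satisfied constraints and to the others have $O(n+n'\alpha(n))$ blocks together.

Cut the whole sequence wherever one of the two restrictions begins a new block. Each piece has at most two symbols, and hence at most four blocks.

*Case 2: $d=2p+1\ge5$.* For a set $S$ of constraints other than $k$, let $P_S$ be the polyhedron that they define. For a closed interval $W$ of heights, let $\Delta(S,W)$ consist of the sets $F\subseteq S$ that are tight at some point of $P_S$ projecting to the part of $\Gamma$ over $W$. Let $\nu(S,W)$ be the number of its members of size $p$. We need three estimates.

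(E1) *If $W$ is a single point, then $\nu(S,W)=O(|S|^{p-1})$.*

The fiber over a point has dimension at most $2p-1$. It is pointed if $|S|\ge d-2$, and smaller $S$ are trivial. It has $O(|S|^{p-1})$ vertices, each with at most $d$ tight constraints, and each nonempty face contains a vertex.

(E2) *$\Delta(S,W)$ has $O(\nu(S,W))$ members of size $2p$.*

Inequalities of this type are due to Kalai (1991). We give a short derivation. We may assume that $|S|\ge d$ and $P_S\ne\varnothing$. Truncating $P_S$ far away and dualizing shows that $\Delta(S,W)$ is a subcomplex of the boundary of a simplicial $d$-polytope. By (Stanley, 1980), the real face ring of such a boundary has $d+1$ linear forms modulo which it vanishes in all degrees above $d/2$.

This property passes to quotients, and so to the face ring of the subcomplex generated by the members of size $2p$. Its Hilbert function therefore satisfies $H(j+1)\le(d+1)H(j)$ for $j\ge p$. The number of members of size $2p$ is at most $H(2p)\le(d+1)^pH(p)=O(\nu(S,W))$.

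(E3) *If $W$ is cut into consecutive closed intervals $W_1,\dots,W_q$, possibly degenerate, then*

$$\sum_i\nu(S,W_i)=O\big(\nu(S,W)+q|S|^{p-1}\big).$$

For $|F|=p$, the heights $t\in W$ with $F\in\Delta(S,\{t\})$ form finitely many disjoint closed intervals. Call their left ends, other than the left end of $W$, the *entries* of $F$. A set counted in $W_i$ is either present at the left end of $W_i$ or has an entry later in $W_i$. By (E1) it suffices to bound the number of entries.

At an entry, the point of $\Gamma$ lies on the boundary of the projection of the face of $P_S$ defined by $F$. So a nonzero combination of $c$ and $a_k$ is maximized over that face at a point above it. This combination lies in the span of the constraint vectors of $S$ that are tight there. By general position there are at least $d-1=2p$ of them. Charge the entry to a set $T'\supseteq F$ of $2p$ such constraints, which belongs to $\Delta(S,W)$.

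The line defined by $T'$ projects onto a line, which meets $\Gamma$ in at most two points or in one edge. By convexity, $F$ has at most one entry on any edge. So each pair $(F,T')$ is charged at most twice, and (E2) gives (E3).

Now number the constraints other than $k$ in the order in which they become satisfied, beginning with those satisfied initially. Let $I_q$ be the closed interval of heights in this subproblem from the moment when constraint $q$ holds to the moment when constraint $q+1$ holds, or to the end. Each set $T$ belongs to some $\Delta(\{1,\dots,q\},I_q)$. By (E2), the number of iterations is at most a constant times

$$\sum_q\nu(\{1,\dots,q\},I_q).\tag{3}$$

The binary expansion of $q$ cuts $\{1,\dots,q\}$ into consecutive groups $C_j(q)$, largest first, where $C_j(q)$ has size $2^j$ or $0$. The group $C_j(q)$ depends only on $\lfloor q/2^j\rfloor$. A *period of level $j$* is the union of the $I_q$ with a given value of $\lfloor q/2^j\rfloor$.

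For a set $J$ of levels let $S_J=\bigcup_{j\in J}C_j$. This set is constant in each period of level $j\le\min J$. Let $X(J,j)$ be the sum of $\nu(S_J,W)$ over the periods $W$ of level $j$, with $X(\varnothing,j)=0$. Put $E_J=n\,2^{(p-1)\max J}$. Since $|S_J|<2^{1+\max J}$, estimate (E3) gives

$$X(J,j)=O\big(X(J,\min J)+E_J\big)\qquad(j\le\min J).$$

For $j=\min J$, a set counted in $X(J,j)$ is either counted in $X(J\setminus\{j\},j)$ or meets $C_j$. The groups $C_j$ of different periods of level $j$ are disjoint. Hence

$$X(J,j)\le X(J\setminus\{j\},j)+O(E_J)\qquad(j=\min J).$$

Applying these two inequalities at most $p$ times gives $X(J,0)=O(E_J)$ whenever $|J|\le p$. Every set counted in (3) meets at most $p$ groups. So (3) is at most

$$\sum_{1\le|J|\le p}X(J,0)=O\Big(n\log^{p-1}n\sum_{j\le\log_2n}2^{(p-1)j}\Big)=O(n^p\log^{p-1}n).\qquad∎$$

Theorems 2 and 6 establish Table 1. For odd $d\ge5$ they leave polylogarithmic gaps in its last two rows. In particular, we do not know whether the best choices always achieve $O(n^{\lfloor d/2\rfloor}\alpha(n))$ iterations, as they do for $d=3$.
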